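# Sharp Mistake Bounds for Lifelong Online Learning with Given and Unknown Transfer Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

A lifelong online learner meets each new task with a knowledge base of $T$ stored classifiers. Shui, Hedhli and Gagné (2018) compare its mistakes over $N$ rounds with a mixed loss. A non-increasing schedule $\alpha_t$ weights the clipped square loss of a stored classifier, and $1-\alpha_t$ weights the hinge loss of a linear predictor $\mathbf w$. We study the optimal excess over this benchmark for deterministic learners, with instances of norm at most $X$.

For a given schedule and $\|\mathbf w\|\le R$, a linear-time learner has excess at most $2\ln T+XR\|1-\alpha\|_2$. This is optimal up to an additive $o(1)$ for linearly independent stored classifiers, high dimension, and schedules such as the linear one.

Our main result lets the schedule be chosen in hindsight. One learner has excess at most $2\ln(2T)+\Lambda X\|\mathbf w\|\,\|1-\alpha\|_2$ for all schedules and predictors at once. Here $\Lambda\sim\sqrt{\tfrac12\ln N}$ if the horizon is known and $\Lambda\sim2\sqrt{\ln N}$ if it is not. Both constants are optimal among bounds of this form whose additive term is $o(\ln N)$, given two linearly independent stored classifiers in dimension at least three. The learners attaining these constants are not efficient. An efficient learner attains $\Lambda=O(\sqrt{\ln N})$ without knowing the horizon.

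## 1 Introduction

A learner that has solved many tasks should be able to rely on them when a new task begins, and to leave them behind if they prove unsuitable. In the lifelong online model of Shui, Hedhli and Gagné (2018), both tasks and instances arrive sequentially, with no distributional assumption. The passage from old to new knowledge is governed by a schedule $1\ge\alpha_1\ge\dots\ge\alpha_N\ge0$.

Their main theorem bounds the number of mistakes by the $\alpha$-weighted loss of a stored classifier, plus the $(1-\alpha)$-weighted loss of a linear predictor, plus the excess

$$4\sqrt{2\ln T\sum_t\alpha_t}\;+\;R(X+R)\sqrt{\frac{\ln N+1}{N}}\;\sum_t(1-\alpha_t).\tag{1}$$

The schedule is an input to their algorithm. However, the right schedule depends on how long the stored classifiers remain useful, and this is known only afterwards. We therefore ask for the best excess when the schedule is given, and for the cost of competing with all schedules at once.

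Our contributions, all for deterministic learners, are the following.

- For a given schedule we replace (1) by $2\ln T+XR\|1-\alpha\|_2$. We prove a matching lower bound for slowly starting schedules and linearly independent classifiers in high dimension. We also show that (1) fails for some schedules.
- We determine the factor lost by choosing the schedule in hindsight. It is $(1+o(1))\sqrt{\frac12\ln N}$ with a known horizon and $(2+o(1))\sqrt{\ln N}$ with an unknown one. The lower bounds concern guarantees proportional to $\|\mathbf w\|$ whose additive term grows slowly. They need two independent stored classifiers and dimension at least three.
- We give a learner that loses a factor $O(\sqrt{\ln N})$, knows neither $N$ nor $R$, and spends $O((T+\ln N)d)$ operations per round in dimension $d$.

Section 2 reviews earlier work, and Sections 3 and 4 present the model and the algorithms. Section 5 states the results. The proofs are in the supplementary material.

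## 2 Related works

**Lifelong and multi-task online learning.** Alquier, Mai and Pontil (2017), Denevi et al. (2019) and Khodak, Balcan and Talwalkar (2019) bound regret averaged over tasks. Herbster, Pasteris and Tse (2020) treat recurring hypotheses. These guarantees concern a whole sequence of tasks. Ours, like that of Shui et al., concern each task separately.

**Combining guarantees.** The term $2\ln T$ is the square-loss regret of the aggregating algorithm (Vovk 2001). The square-root potential of Algorithm 1 comes from Abernethy et al. (2008). Adding potentials to meet several objectives appears in Chernov and Vovk (2010) and, in another form, in Cutkosky (2019). Our upper bound for a given schedule combines these tools.

Randomized classifiers can have horizon-free expected regret against the hinge loss (van der Hoeven 2020). Deterministic ones, such as the learner in the theorem of Shui et al., cannot.

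**Regret under unknown weights.** This is the closest work to our main result. Blum and Mansour (2007) compete with a finite family of weight sequences. Yang, Yang and Zhang (2025) compete with a continuum of exponential discounts at a cost of a factor $\sqrt{\ln N}$. Strongly adaptive methods (Daniely, Gonen and Shalev-Shwartz 2015; Jun et al. 2017; Cutkosky 2020) reach regret $O(\sqrt{|I|\ln N})$ on every interval $I$.

Writing $1-\alpha$ as a mixture of intervals turns the last guarantee into one for all schedules, but with a loss. For $1-\alpha_t=(N-t+1)^{-1/2}$ it gives order $(\ln N)^{3/2}$, whereas our bounds give order $\ln N$. We know of no earlier bound of order $\|1-\alpha\|_2\sqrt{\ln N}$ for all monotone schedules, and of no earlier determination of the constants.

**Martingale methods.** The link between regret and martingale tails is developed by Foster, Rakhlin and Sridharan (2015) and Rakhlin and Sridharan (2017). Choosing outcomes so that a bettor cannot gain is the derandomization of Miyabe and Takemura (2015). We also use the running-maximum device of Dawid et al. (2011), Gaussian PAC-Bayesian smoothing in the manner of Catoni and Giulini (2017), and the embedded branching argument familiar from branching random walks.

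## 3 Problem setup

Fix task $T+1$ and omit its index. The knowledge base is $K_T=\{\mathbf w^{(1)},\dots,\mathbf w^{(T)}\}\subset\mathbb R^d$. In round $t$ the learner sees $\mathbf x_t$ with $\|\mathbf x_t\|\le X$, predicts $\hat y_t\in\{\pm1\}$, and receives $y_t\in\{\pm1\}$. Learners are deterministic and know $X$. We write $E_n$ for the number of mistakes in the first $n$ rounds, and set $\operatorname{sign}(0)=1$.

Let $h_{t,i}$ be $\langle\mathbf w^{(i)},\mathbf x_t\rangle$ clipped to $[-1,1]$. The two losses are

$$e_t(i)=(h_{t,i}-y_t)^2,\qquad \ell_t(\mathbf w)=\max\{0,1-y_t\langle\mathbf w,\mathbf x_t\rangle\}.$$

A *schedule* is a non-increasing sequence $\alpha$ in $[0,1]$, and $\beta=1-\alpha$. The benchmark is

$$C_n(\alpha,i,\mathbf w)=\sum_{t\le n}\alpha_te_t(i)+\sum_{t\le n}\beta_t\ell_t(\mathbf w).$$

A learner is **$(B,\Lambda)$-adaptive at time $n$** if, on every sequence,

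$$E_n\le C_n(\alpha,i,\mathbf w)+B+\Lambda X\|\mathbf w\|\,\|\beta\|_2\tag{2}$$

holds simultaneously for all schedules of length $n$, all $i$, and all $\|\mathbf w\|\le R$.

For a sequence $z_1,\dots,z_n$ in a normed space, define

$$\rho_n(z)=\sup\Big\{\Big\|\sum_t\beta_tz_t\Big\|:\ 0\le\beta_1\le\dots\le\beta_n,\ \|\beta\|_2\le1\Big\}.$$

Throughout, $L_n=\ln(en)$.

## 4 Proposed algorithms

Both algorithms predict $\hat y_t=\operatorname{sign}(O_{1:T}+O_{T+1})$. The first score comes from the knowledge base and the second from the current task.

**Algorithm 1 (given schedule).** Start with $G_i=0$ and $S=0$. In round $t$:

1. Set $p_i=e^{G_i}/\sum_je^{G_j}$ and $D_t=\big(\|S\|^2+X^2\sum_{s=t}^N\beta_s^2\big)^{1/2}$.
2. Predict using
$$O_{1:T}=2\sum_ip_ie^{-\alpha_th_{t,i}^2/2}\sinh(\alpha_th_{t,i}),\qquad O_{T+1}=\beta_tR\,\frac{\langle S,\mathbf x_t\rangle}{D_t},$$
where $O_{T+1}=0$ if $D_t=0$.
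3. After a mistake, add $\alpha_t(1-e_t(i))/2$ to each $G_i$ and add $\beta_ty_t\mathbf x_t$ to $S$.

The second algorithm uses a *potential*. This is a function $V\ge0$ on finite sequences in the unit ball such that

$$V(z,x)+V(z,-x)\le2V(z)\quad\text{whenever }\|x\|\le1.$$

**Algorithm 2 (no schedule).** The input is a potential with $V(\emptyset)\le\frac12$. Start with $G_i=0$ and $z=\emptyset$. In round $t$:

1. Predict using
$$O_{1:T}=\frac1{2T}\sum_ie^{G_i-h_{t,i}^2/2}\sinh h_{t,i},\qquad O_{T+1}=\frac{V(z,\mathbf x_t/X)-V(z,-\mathbf x_t/X)}2.$$
2. After a mistake, add $(1-e_t(i))/2$ to each $G_i$ and append $y_t\mathbf x_t/X$ to $z$. Otherwise append $0$.

**Minimax potentials.** Given a threshold $\Lambda_n$, put $V^n(z_{1:t})=\mathbf 1\{\rho_n(z_{1:n})>\Lambda_n\}$ for $t\ge n$. For shorter sequences, put

$$V^n(z)=\sup_{\|x\|\le1}\tfrac12\big(V^n(z,x)+V^n(z,-x)\big).$$

We use $V^N$ when the horizon is known and $\sum_nV^n$ when it is not.

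**Tiling potential.** A *tile* is a dyadic interval $\{j2^k+1,\dots,(j+1)2^k\}$. A *chain* is a list of consecutive tiles $I_1=\{1\},I_2,\dots,I_J$ in which neighbouring lengths have ratio $\frac12$, $1$ or $2$.

Suppose $k$ rounds of a tile $I$ have elapsed, and the corresponding entries of $z$ have sum $s$. Define

$$A_I=\sqrt{\frac{|I|}{|I|+k}}\,\exp\frac{\|s\|^2}{2(|I|+k)},\qquad F_I=\frac{A_I^*+A_I}{2\sqrt{A_I^*}},$$

where $A_I^*$ is the running maximum of $A_I$, including its initial value $1$. These quantities are frozen when the tile ends. Set $V(\emptyset)=\frac12$ and

$$V(z_{1:t})=\frac12\sum_{\text{chains with }t\in I_J}3^{-(J-1)}\prod_{j\le J}F_{I_j}.$$

**Computational complexity.** Algorithm 1 takes $O(Td)$ arithmetic operations per round. In the tiling potential, at most $1+\log_2t$ tiles of chains contain round $t$. For each we store $s$, $A_I^*$ and the total weight of the chains leading to it. A finished tile passes its weight to at most three successors. Round $t$ therefore costs $O((T+\ln t)d)$. We claim no efficiency for the minimax potentials.

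## 5 Theoretical analysis

### 5.1 Known horizon

**Theorem 1 (given schedule).**

(a) For every schedule, every $i$ and every $\|\mathbf w\|\le R$, Algorithm 1 satisfies
$$E_N\le C_N(\alpha,i,\mathbf w)+2\ln T+XR\|\beta\|_2.$$

(b) Let the stored classifiers be linearly independent, and let $\epsilon>0$. There are $n_0$ and $\delta>0$, depending only on their Gram matrix, $X$, $R$ and $\epsilon$, with the following property. Suppose that $N\ge n_0$, $d\ge T+N$, $\alpha_{n_0}\ge1-\delta$ and $\|\beta\|_2\ge XR+1$. Then every deterministic learner has a sequence on which
$$E_N\ge\min_{i,\ \|\mathbf w\|\le R}C_N(\alpha,i,\mathbf w)+2\ln T+XR\|\beta\|_2-\epsilon.$$

Part (a) applies in particular to the two comparators used by Shui et al. Their experiments use the linear schedule $\alpha_t=1-(t-1)/N$, which meets the schedule conditions of (b) for large $N$. For this schedule (1) is about
$$4\sqrt{N\ln T}+\tfrac12R(X+R)\sqrt{N\ln N},$$
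while our excess is at most $2\ln T+XR\sqrt{N/3}$.

More generally, our second term is at most the second term of (1) whenever $\sum\beta_t\ge N/L_N$. If $\sum\alpha_t<2\ln T$, setting $O_{1:T}=0$ replaces $2\ln T$ by $\sum\alpha_t$. The smaller of these two numbers never exceeds the first term of (1).

Some restriction is needed in this comparison, because (1) is not always attainable.

**Proposition 1.** There are $T,X,R,N,d$ and a schedule with $\alpha_1=1$ for which no deterministic learner satisfies the bound in Theorem 1 of Shui et al.

We now let the schedule be chosen after the task has ended. Below, $C$ denotes an absolute constant.

**Theorem 2 (all schedules, known horizon).**

(a) For each $N$, Algorithm 2 with a minimax potential is $\big(2\ln(2T),\ \sqrt{L_N/2}+CL_N^{1/3}\big)$-adaptive at time $N$.

(b) Fix $X,R>0$, $d\ge3$, and a knowledge base containing two linearly independent classifiers. Suppose that for each $N$ some deterministic learner is $(B_N,\Lambda_N)$-adaptive at time $N$, with $B_N=o(\ln N)$. Then
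$$\liminf_{N\to\infty}\frac{\Lambda_N}{\sqrt{\ln N}}\ge\frac1{\sqrt2}.$$

Thus the factor $\sqrt{\ln N}$ in (1) is unnecessary for a given schedule, but is the right order when the schedule is unknown. For the linear schedule and large $N$, the bound in (a) is still smaller than (1), although the learner is never told the schedule.

### 5.2 Unknown horizon

**Theorem 3 (all schedules, all horizons).**

(a) Algorithm 2 with a sum of minimax potentials is $\big(2\ln(2T),\ 2\sqrt{L_n}+CL_n^{1/3}\big)$-adaptive at every time $n$.

(b) Fix $X,R,d$ and the knowledge base as in Theorem 2(b). Suppose that one deterministic learner is $(B_n,\Lambda_n)$-adaptive at every time $n$, with $B_n\le n^{o(1)}$. Then
$$\limsup_{n\to\infty}\frac{\Lambda_n}{\sqrt{\ln n}}\ge2.$$

Ignorance of the horizon therefore multiplies the optimal leading constant by exactly $2\sqrt2$.

Both constants come from the function
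$$\kappa(\lambda)=\tfrac12\big((1-2\lambda)^{-1/2}-1\big),\qquad\lambda<\tfrac12,$$
which governs the exponential moments of $\rho_n^2$ under fair coin tossing. The typical value of $\rho_n^2/\ln n$ is $\kappa'(0)=\frac12$. The level exceeded with probability about $1/n$ is $\min_{0<\lambda<1/2}(1+\kappa(\lambda))/\lambda=4$.

**Theorem 4 (efficient learner).** Algorithm 2 with the tiling potential is $\big(2\ln(2T),\ 31\sqrt{\log_2(2n)}\big)$-adaptive at every time $n$.

Algorithm 2 does not use $R$, and its bounds hold for every $\mathbf w\in\mathbb R^d$. The lower bounds in Theorems 2 and 3 use only comparators of norm $\min\{R,1/X\}$. When $XR\le1$, they therefore remain valid with $R$ in place of $\|\mathbf w\|$ in (2).

## 6 Conclusion

Under the stated conditions, the optimal multiplier of $X\|\mathbf w\|\,\|1-\alpha\|_2$ for deterministic learners is asymptotically $\sqrt{\frac12\ln N}$ when the schedule is unknown, and $2\sqrt{\ln N}$ when the horizon is unknown as well. With a given schedule, the optimal multiplier of $XR\|1-\alpha\|_2$ is $1$. In each case the knowledge base adds at most $2\ln(2T)$ mistakes. We have not run experiments, and we leave open whether the two sharp constants can be attained in polynomial time.

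## Supplementary material

Let $\mathcal M$ be the set of mistaken rounds up to time $n$. Since $\alpha_t+\beta_t=1$, the losses are non-negative, and $1\le\ell_t(\mathbf w)+y_t\langle\mathbf w,\mathbf x_t\rangle$, we have

$$E_n\le C_n(\alpha,i,\mathbf w)+\sum_{t\in\mathcal M}\alpha_t(1-e_t(i))+\Big\langle\mathbf w,\sum_{t\in\mathcal M}\beta_ty_t\mathbf x_t\Big\rangle.\tag{3}$$

Also $(1-e_t(i))/2=y_th_{t,i}-h_{t,i}^2/2$. For $a\in[0,1]$ and $y=\pm1$, the bound $\cosh(ah)\le e^{ah^2/2}$ gives

$$e^{a(yh-h^2/2)}\le1+y\,e^{-ah^2/2}\sinh(ah).\tag{4}$$

### A. A given schedule

**Proof of Theorem 1(a).** Consider $\Phi=2\ln\sum_ie^{G_i}+RD_t$, which starts at $2\ln T+XR\|\beta\|_2$. A correct round does not increase it.

On a mistake, (4) shows that the first term increases by at most $y_tO_{1:T}$. Moreover,
$$D_{t+1}^2\le D_t^2+2\beta_ty_t\langle S,\mathbf x_t\rangle,$$
so by concavity of the square root the second term increases by at most $y_tO_{T+1}$. The sum of these two bounds is non-positive, because the prediction was wrong.

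At the end, $2G_i+R\|S\|\le2\ln T+XR\|\beta\|_2$. Now apply (3). ∎

**Proof of Theorem 1(b).** The adversary always sets $y_t=-\hat y_t$, so $E_N=N$.

*First phase.* We show that instances in the span of $K_T$ can force
$$\max_i\sum_{t\le n_0}(1-e_t(i))\ge2\ln T-\epsilon/2.\tag{5}$$
For $T=1$, zero instances suffice. Otherwise fix a small $\theta\in(0,1)$. By linear independence, for small enough $\eta\le1$ every score vector in $[-\eta,\eta]^T$ is realized by an instance of norm at most $X$ in that span. Decreasing $\eta$, we may also assume
$$e^{(1+\theta)(u-u^2/2)}\ge1+(1+\theta)u+\theta u^2/4\qquad(|u|\le\eta).$$

Let $W_i=\exp\big(\frac{1+\theta}2\sum_s(1-e_s(i))\big)$, summed over past rounds. Let $W_i\ge W_j$ be the two largest weights. Present scores $\eta W_j/W_i$ for $i$, $-\eta$ for $j$, and zero for the others. The first-order terms cancel, so $\sum_kW_k$ increases by at least $\theta\eta^2W_j/4$ for either label.

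Stop when $W_i\ge T$ or $W_j<\theta/T$. Before stopping, the total weight is below $T^2$ and increases by at least $\theta^2\eta^2/(4T)$ per round. So the process stops within a bounded number $n_0$ of rounds, and we pad with zero instances. The total weight is always at least $T$, so at the end $W_i\ge T-\theta$. This gives (5) for small $\theta$.

*Second phase.* For $t>n_0$ present $\mathbf x_t=Xv_t$, where the $v_t$ are orthonormal and orthogonal to $K_T$. Put
$$D^2=\sum_{t>n_0}\beta_t^2,\qquad\mathbf w=\frac RD\sum_{t>n_0}\beta_ty_tv_t.$$
If $\delta\sqrt{n_0}\le1$, then $D\ge\|\beta\|_2-\delta\sqrt{n_0}\ge XR$. Hence $\ell_t(\mathbf w)=1-XR\beta_t/D$ in the second phase.

We have $\ell_t(\mathbf w)=1$ in the first phase, $e_t(i)=1$ in the second, and $|1-e_t(i)|\le3$ always. Therefore, for the index $i$ attaining (5),
$$N-C_N(\alpha,i,\mathbf w)\ge2\ln T+XR\|\beta\|_2-\epsilon/2-3\delta n_0-XR\delta\sqrt{n_0}.$$
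Choose $\delta$ small enough. ∎

**Proof of Proposition 1.** Take $T=2$, $R=1$, $X=k$ and $N=k^3$, with $k$ an integer. In the first $N-k^2$ rounds, let $\alpha_t=1$ and $\mathbf x_t=0$. In the remaining rounds, let $\alpha_t=0$ and $\mathbf x_t=kv_t$, with $v_t$ as above. Force a mistake in every round.

The unit vector $k^{-1}\sum y_tv_t$ has zero hinge loss in the last $k^2$ rounds. So does every minimizer of the total hinge loss over the unit ball, which is the comparator of Shui et al. Every $e_t(i)$ equals $1$. Their bound is thus $N-k^2+O(k^{3/2}\sqrt{\ln k})$, which is smaller than $E_N=N$ for large $k$. ∎

### B. Potentials and the efficient learner

**Lemma 1.** Algorithm 2 keeps $V(z_{1:n})<1$ for every $n$. If this inequality implies $\rho_n(z)\le\Lambda$, then the algorithm is $(2\ln(2T),\Lambda)$-adaptive at time $n$.

*Proof.* Let $W=\frac1{2T}\sum_ie^{G_i}$. Initially $W+V\le1$. On a mistake, (4) and the potential inequality show that $W+V$ increases by at most $y_t(O_{1:T}+O_{T+1})\le0$. On a correct round, $W$ is unchanged and $V(z,0)\le V(z)$.

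Since $W>0$, we always have $V<1$. We also always have $2G_i\le2\ln(2T)$.

Write $G_i(t)$ for the value after round $t$ and put $\alpha_{n+1}=0$. Summation by parts gives
$$\sum_{t\in\mathcal M}\alpha_t(1-e_t(i))=\sum_{t\le n}(\alpha_t-\alpha_{t+1})\,2G_i(t)\le2\ln(2T).$$
The last term of (3) is at most $X\|\mathbf w\|\,\|\beta\|_2\,\rho_n(z)$. ∎

For an interval $I$, put $M_I=|I|^{-1/2}\max_{k\in I}\big\|\sum_{t\in I,\,t\le k}z_t\big\|$.

**Lemma 2.** Partition $\{1,\dots,n\}$ into intervals, the last being a singleton and each of the others at most twice as long as its successor. In any normed space, $\rho_n(z)^2\le12\sum_IM_I^2$.

*Proof.* Let $\beta$ be non-negative and non-decreasing, with maximum $\beta_I$ on $I$. Summation by parts gives $\|\sum_{t\in I}\beta_tz_t\|\le2\beta_I\sqrt{|I|}\,M_I$. If $I'$ follows $I$, then $\beta_I^2|I|\le2\sum_{t\in I'}\beta_t^2$. Hence $\sum_I\beta_I^2|I|\le3\|\beta\|_2^2$. Apply Cauchy–Schwarz. ∎

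**Proof of Theorem 4.**

*The tiling function is a potential.* The map $v\mapsto\cosh(\gamma\sqrt v)$ is convex. For $\|x\|\le1$ this gives
$$\frac{\cosh(\gamma\|s+x\|)+\cosh(\gamma\|s-x\|)}2\le\cosh(\gamma\|s\|)\cosh(\gamma\|x\|)\le e^{\gamma^2/2}\cosh(\gamma\|s\|).$$
Now $A_I$ is the average of $\cosh(\gamma\|s\|)e^{-\gamma^2k/2}$ over $\gamma\sim\mathcal N(0,1/|I|)$. So it satisfies the potential inequality.

If $A_I'$ is its next value, then the next value of $F_I$ is at most $(A_I^*+A_I')/(2\sqrt{A_I^*})$, by the arithmetic–geometric mean inequality. So $F_I$ also satisfies the potential inequality. In each product defining $V$, only one factor changes per round. Each tile has at most three successors, and each successor starts with $F_I=1$. Hence $V$ is a potential.

*A short chain ends at $n$.* Call a tile $(p,p+m]\subset(0,n]$ admissible if $m=1$ or $m\le p\le n-2m$. The maximal admissible tiles partition $\{1,\dots,n\}$, and the first and last are singletons.

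Suppose a maximal tile of length $m$ had a maximal neighbour of length at most $m/4$. The dyadic parent of that neighbour would be adjacent to the longer tile and have length at most $m/2$. It would therefore be admissible, a contradiction. So the maximal tiles form a chain.

The parent $(p,p+2m]$ of a maximal tile is inadmissible, which forces $p=0$ or $p>n-4m$. These cases allow at most two and three tiles of length $m$, respectively. The chain thus has $J\le5\log_2(2n)$ tiles.

*Conclusion.* A finished tile satisfies $F_I\ge\frac12\sqrt{A_I^*}\ge2^{-5/4}e^{M_I^2/8}$. Keeping only this chain in the inequality $V<1$ gives
$$\sum_IM_I^2\le8J\big(\ln3+\tfrac54\ln2\big)\le16J.$$
By Lemma 2, $\rho_n^2\le960\log_2(2n)$. Lemma 1 completes the proof. ∎

### C. The sharp upper bounds

For $\zeta\in\mathbb R^n$, let
$$Q(\zeta)=\Big(\sup\{\langle\beta,\zeta\rangle:0\le\beta_1\le\dots\le\beta_n,\ \|\beta\|_2\le1\}\Big)^2.$$
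For scalar sequences, $\rho_n(\zeta)^2=\max\{Q(\zeta),Q(-\zeta)\}$. We use two published facts.

**Fact 1 (cycle representation).** If the $\zeta_t$ are i.i.d., then
$$Q(\zeta)\ \overset{d}{=}\ \sum_c\frac{\big(\sum_{t\in c}\zeta_t\big)_+^2}{|c|},\tag{6}$$
where $c$ ranges over the cycles of an independent uniform permutation of $\{1,\dots,n\}$.

Indeed, $Q$ is the squared norm of the projection onto the non-negative monotone cone. By the formula for isotonic regression, it is the sum of $(\text{increment})_+^2/\text{length}$ over the faces of the least concave majorant of the reversed walk (Robertson, Wright and Dykstra 1988). For continuous increment laws, the lengths and increments of these faces are distributed as the lengths and sums of the cycles. This result goes back to Sparre Andersen and Spitzer; see Abramson and Pitman (2011). Adding vanishing Gaussian noise extends (6) to every increment law.

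The number of cycles has generating function
$$\mathbb E\,s^{\#\text{cycles}}=\prod_{j=1}^n\Big(1+\frac{s-1}j\Big).\tag{7}$$

**Fact 2 (Pinelis 1994).** Let $p\ge2$. If a martingale $(S_k)_{k\le m}$ in $L^p$ starts at zero and has increments of norm at most $\eta$, then
$$\mathbb P\Big(\max_k\|S_k\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2pm\eta^2}\Big).$$

A *coin-tossing sequence* has the form $z_t=\varepsilon_tx_t(\varepsilon_1,\dots,\varepsilon_{t-1})$, with independent fair signs $\varepsilon_t$ and $\|x_t\|\le1$.

**Lemma 3.** For a scalar coin-tossing sequence and $0<\lambda<\frac12$,
$$\mathbb E\,e^{\lambda\rho_n(z)^2}\le2e^{\kappa(\lambda)L_n}.$$

*Proof.* The function $e^{\lambda\rho_n^2}$ is convex. Conditionally on the earlier signs, replacing $\varepsilon_nx_n$ by $\varepsilon_n$ cannot decrease its expectation. After averaging over $\varepsilon_n$, the function remains convex in the earlier coordinates. By backward induction we may therefore take $z=\varepsilon$.

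Let $Z$ be a normalized sum of fair signs. Its even moments are at most those of a standard Gaussian. By symmetry,
$$\mathbb E\,e^{\lambda Z_+^2}=\tfrac12+\tfrac12\mathbb E\,e^{\lambda Z^2}\le1+\kappa(\lambda).$$
Equations (6) and (7) now give $\mathbb E\,e^{\lambda Q(\varepsilon)}\le\prod_j(1+\kappa(\lambda)/j)\le e^{\kappa(\lambda)L_n}$. The same holds for $Q(-\varepsilon)$. ∎

The next lemma passes to arbitrary dimension without losing the leading constant.

**Lemma 4.** Let $z$ be a coin-tossing sequence in $\mathbb R^d$. Let $0<\lambda<\frac12$, $0<\theta\le1$ and $\tau>0$. With probability at least $1-2e^{-\tau}$,
$$\rho_n(z)\le(1+\theta)\sqrt{\frac{\kappa(\lambda)L_n+\tau+\ln2+2\theta^{-4}}{\lambda}}+7\theta\sqrt{2L_n+\tau}.\tag{8}$$

*Proof.* Put $c=1+\theta$, $p=1+1/\theta$, $\sigma=\theta/p$ and $\nu=\mathcal N(0,\sigma^2I)$. For $u\in\mathbb R^d$, split
$$\langle u,z_t\rangle=a_t(u)+r_t(u),$$
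where $a_t(u)$ is $\langle u,z_t\rangle$ clipped to $[-c,c]$.

Clipping is odd. Hence $(a_t(u)/c)_t$ is a scalar coin-tossing sequence for each $u$; let $f(u)$ be its value of $\rho_n$. Likewise, $(r_t)_t$ is a martingale difference sequence in $L^p(\nu)$.

For a unit vector $v$, let $\nu_v=\mathcal N(v,\sigma^2I)$, and let $q$ be conjugate to $p$. Direct calculation gives
$$\mathrm{KL}(\nu_v\|\nu)=\frac1{2\sigma^2}\le2\theta^{-4},\qquad\Big\|\frac{d\nu_v}{d\nu}\Big\|_{L^q(\nu)}=e^{\theta/(2\sigma^2)}.$$
Since $\langle v,z_t\rangle=\int\langle u,z_t\rangle\,d\nu_v(u)$, Hölder's inequality yields
$$\rho_n(z)\le c\sup_{\|v\|=1}\int f\,d\nu_v+e^{\theta/(2\sigma^2)}\rho_n(r).\tag{9}$$

*The clipped part.* Jensen's inequality and the variational formula for relative entropy give, for all $v$ at once,
$$\lambda\Big(\int f\,d\nu_v\Big)^2\le2\theta^{-4}+\ln\int e^{\lambda f^2}d\nu.$$
By Lemma 3, Fubini's theorem and Markov's inequality, the last logarithm is at most $\kappa(\lambda)L_n+\ln2+\tau$, except with probability $e^{-\tau}$.

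*The remainder.* For a standard Gaussian $g$, the inequality $(c+s)^2\ge c^2+s^2$ for $s\ge0$ gives
$$\|r_t\|_p^p\le\mathbb E(\sigma|g|-c)_+^p\le e^{-c^2/(2\sigma^2)}\sigma^p\,\mathbb E|g|^p.$$
Since $\|g\|_p\le\sqrt p$ and $c^2/p\ge\theta$, we obtain
$$\|r_t\|_p\le\eta:=\sigma\sqrt p\,e^{-\theta/(2\sigma^2)}.$$

Partition the rounds backwards from $n$ into intervals of lengths $1,2,4,\dots$, truncating the earliest one. Their number $J$ satisfies $J\ln3\le2L_n$. Define $M_I$ using the sequence $r$. Conditionally on the rounds before $I$, integrating Fact 2 gives
$$\mathbb E\,e^{M_I^2/(4p\eta^2)}\le3.$$
Iterating over the intervals and applying Markov's inequality, we get $\sum_IM_I^2\le4p\eta^2(2L_n+\tau)$, except with probability $e^{-\tau}$.

By Lemma 2, the last term of (9) is then at most $\sigma p\sqrt{48(2L_n+\tau)}\le7\theta\sqrt{2L_n+\tau}$. ∎

**Proof of Theorems 2(a) and 3(a).** Each $V^n$ is a potential by construction. Unrolling its recursion shows that $V^n(\emptyset)$ is the supremum of $\mathbb P(\rho_n(z)>\Lambda_n)$ over coin-tossing sequences. Let $\Lambda_n$ be the right side of (8), with $\theta=L_n^{-1/6}$.

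For a known horizon $n=N$, take $\tau=\ln4$ and $\lambda=\theta/4$. Then $V^N(\emptyset)\le\frac12$. Since $\kappa(\lambda)/\lambda=\frac12+O(\lambda)$, we have $\Lambda_N\le\sqrt{L_N/2}+CL_N^{1/3}$.

For an unknown horizon, take $\tau=\ln(8nL_n^2)$ and $\lambda=\frac38$. Then $\kappa(\lambda)=\frac12$, so $\Lambda_n\le2\sqrt{L_n}+CL_n^{1/3}$. Moreover,
$$\sum_nV^n(\emptyset)\le\frac14\sum_n\frac1{nL_n^2}\le\frac12.$$
The sum $V=\sum_nV^n$ is finite on every history, because $V^n(z_{1:t})\le2^tV^n(\emptyset)$. It is therefore a potential.

In both cases, $V(z_{1:n})<1$ implies $\rho_n(z)\le\Lambda_n$ at the required times. Apply Lemma 1. ∎

### D. The sharp lower bounds

Let $y\in\{\pm1\}^N$ and $n\le N$. A *$(\gamma,\delta)$-witness at time $n$* is a non-decreasing $\beta\in[0,1]^n$ such that
$$\|\beta\|_2\ge N^\delta,\qquad\sum_{t\le n}\beta_ty_t\ge\gamma\sqrt{\ln N}\,\|\beta\|_2.$$
Its existence implies $n\ge N^{2\delta}$.

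**Lemma 5.** For each $0<\gamma<1/\sqrt2$ there is $\delta>0$ such that, for all large $N$, uniform signs have a witness at time $N$ with probability at least $1-N^{-\delta}$.

*Proof.* Choose $a<\frac12$ and $\theta>0$ with $\gamma^2<(1-\theta)a$. Put $m=\lceil N^\theta\rceil$ and $k=\lfloor N/m\rfloor$. Let $\zeta_1,\dots,\zeta_k$ be the normalized sums over the last $k$ blocks of $m$ rounds.

Since $\kappa'(0)=\frac12$, there are $\lambda,\eta>0$ with $\kappa(-\lambda)<-\lambda a-\eta$. Every cycle sum in (6) involves at least $m$ signs. By the central limit theorem, for large $N$ each cycle contributes a factor at most $1-\lambda a-\eta$ to $\mathbb E\,e^{-\lambda Q(\zeta)}$.

By (7), this expectation is at most $k^{-\lambda a-\eta}$. Hence $\mathbb P(Q(\zeta)\le a\ln k)\le k^{-\eta}$.

Outside this event, take weights attaining $Q(\zeta)$. Make them constant on each block and zero before the first block, and rescale their maximum to $1$. Their norm is at least $\sqrt m$. They form a witness for sufficiently small $\delta$. ∎

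**Lemma 6.** For each $0<\gamma<2$ there is $\delta>0$ such that, for infinitely many $N$, uniform signs have a witness at some time $n\le N$ with probability at least $1-e^{-N^\delta}$.

*Proof.* Fix $\gamma'$ and $a\ge1$ with $\gamma<\gamma'<\sqrt a<2$.

*Step 1: a Gaussian estimate.* For a standard Gaussian $g\in\mathbb R^k$, equations (6) and (7) give
$$\frac{\ln\mathbb E\,e^{\lambda Q(g)}}{\ln k}\longrightarrow\kappa(\lambda)\qquad(\lambda<\tfrac12).$$
The limit is differentiable and tends to infinity as $\lambda\uparrow\frac12$. By the Gärtner–Ellis theorem (Dembo and Zeitouni 1998, Theorem 2.3.6), $Q(g)/\ln k$ satisfies the large deviation principle with speed $\ln k$ and rate the Legendre transform $\kappa^*$.

This rate is strictly increasing on $[\frac12,\infty)$. Since $\kappa'(\frac38)=4$, we have $\kappa^*(4)=\frac32-\frac12=1$. Thus for each $a'<4$ there is $\eta\in(0,1)$ such that, for large $k$,
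$$\mathbb P(Q(g)>a'\ln k)\ge k^{-1+\eta}.\tag{10}$$

*Step 2: one level.* Let $b$ be a large even integer, $m_1=\lceil16\ln b\rceil$ and $k=\lfloor b/(2m_1)\rfloor$. Consider an interval made of $b$ consecutive *units*, each of $m$ rounds.

For $b/2<i\le b$, divide the $km_1$ units just before unit $i$ into $k$ groups of $m_1$ units. Let $\zeta\in\mathbb R^k$ be the normalized group sums. Call unit $i$ *good* if $Q(\zeta)>a\ln b$ and the signs in units $1,\dots,i-1$ have non-negative sum.

Both events are increasing in the signs, and the second has probability at least $\frac12$. By Harris's inequality, their intersection has at least half the probability of the first.

We have $\ln k\sim\ln b$. Apply (10) with $a'\in(a,4)$, and then the central limit theorem in $m$. For fixed large $b$ and all sufficiently large $m$, the expected number of good units is at least $b^\eta/8\ge2$. We also take $b$ so large that
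$$\frac{a\sqrt{\ln b}}{\sqrt{a\ln b}+1}\ge\gamma'.\tag{11}$$

If unit $i$ is good, there are non-decreasing weights $\omega$ on the rounds of units $1,\dots,i-1$ satisfying
$$(bm)^{-1/2}\le\omega_t\le m^{-1/2},\qquad1\le\|\omega\|_2\le\sqrt{a\ln b}+1,\qquad\sum_t\omega_ty_t\ge a\ln b.\tag{12}$$
To obtain them, take weights attaining $Q(\zeta)$, constant on groups and zero before the first group, with squared norm $a\ln b$. Their inner product with the signs is at least $a\ln b$. Their maximum is at most $\sqrt{a\ln b/(m_1m)}\le\frac12m^{-1/2}$. Now add $(bm)^{-1/2}$ to every weight. The added vector has norm at most $1$ and a non-negative inner product with the signs.

*Step 3: many levels.* Fix a large $m_0$. An interval of level $j$ has length $b^jm_0$, and its units have level $j-1$. Every level-zero interval is *successful*. An interval of higher level is successful if one of its units is both good and successful. Success depends only on the signs inside the interval.

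We claim that its probability $p_j$ is at least $p_*=b^{-2}$. Assume this for $j-1$, and mark each successful unit independently with probability $p_*/p_{j-1}$. The units are then marked independently, each with probability $p_*$. The marking of a unit is also independent of its being good, since that event depends only on earlier units. Bonferroni's inequality gives
$$p_j\ge2p_*-\tfrac12b^2p_*^2\ge p_*.$$

A successful interval of level $J$ contains a nested sequence of $J$ good units. Concatenate their weights from (12). Their supports are consecutive, and the unit length shrinks by the factor $b$ at each step. So the concatenation is non-decreasing and bounded by $m_0^{-1/2}$. By (11) and (12),
$$\sum_t\omega_ty_t\ge\gamma'\sqrt{J\ln b}\;\|\omega\|_2.$$
Extend the weights by zeros to all earlier rounds, and put $\beta=\sqrt{m_0}\,\omega$. Then $\beta$ takes values in $[0,1]$ and $\|\beta\|_2\ge\sqrt{m_0}$.

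*Step 4: repetition.* Choose $\theta>0$ with $\gamma'\ge\gamma\sqrt{1+2\theta}$. Put $m_0=\lfloor b^{\theta J}\rfloor$ and $N=m_0^2b^J$, so that $\gamma'\sqrt{J\ln b}\ge\gamma\sqrt{\ln N}$.

The $N$ rounds contain $m_0$ disjoint intervals of level $J$. All of them fail with probability at most $e^{-m_0/b^2}$. Since $m_0=N^{\theta/(1+2\theta)+o(1)}$, any $\delta<\theta/(2+4\theta)$ works for large $J$. ∎

**Proof of Theorems 2(b) and 3(b).** Let $\mathbf w^{(1)}$ and $\mathbf w^{(2)}$ be linearly independent. Choose $\xi$ in their span with $\langle\mathbf w^{(1)},\xi\rangle=1$ and $\langle\mathbf w^{(2)},\xi\rangle=0$. Choose a unit vector $v$ orthogonal to both. Fix $0<c\le\frac12$ with $c\|\xi\|<X$, and put $\sigma=\sqrt{1-c^2\|\xi\|^2/X^2}$.

Let $\mathcal A\subset\{\pm1\}^N$ be the event that there is no witness, in the sense of Lemma 5 or Lemma 6 respectively. The adversary uses the first stored classifier to bet on $\mathcal A$.

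Before round $t$, let $P_t^\pm$ be the probability of $\mathcal A$ under uniform signs, given $y_1,\dots,y_{t-1}$ and $y_t=\pm1$. The adversary plays
$$u_t=\frac{P_t^+-P_t^-}{P_t^++P_t^-},\qquad\mathbf x_t=\sigma Xv+cu_t\xi,\qquad y_t=-\hat y_t,$$
with $u_t=0$ when the denominator vanishes. Then $\|\mathbf x_t\|\le X$, $h_{t,1}=cu_t$, $h_{t,2}=0$, and every round is a mistake.

Suppose the resulting labels belong to $\mathcal A$. The conditional probabilities telescope, giving $\prod_t(1+y_tu_t)=1/\mathbb P(\mathcal A)$. Since $\ln(1+u)\le u-u^2/4$ on $(-1,1]$ and $c\le\frac12$,
$$N-\sum_te_t(1)=\sum_t\big(2cy_tu_t-c^2u_t^2\big)\ge2c\ln\frac1{\mathbb P(\mathcal A)}.$$
By (2) with $\alpha\equiv1$, the left side is at most $B_N$. The right side is at least $2c\delta\ln N$ in the setting of Lemma 5, and at least $2cN^\delta$ in that of Lemma 6. For large $N$ this contradicts the respective assumption on $B_N$.

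The labels therefore have a witness $\beta$ at some time $n$, with $n=N$ in the first setting. Apply (2) with $\alpha=1-\beta$, $i=2$ and $\mathbf w=rv$, where $r=\min\{R,1/X\}$. Here $e_t(2)=1$ and $\ell_t(\mathbf w)=1-r\sigma Xy_t$. Hence
$$r\sigma X\sum_{t\le n}\beta_ty_t\le B_n+\Lambda_nrX\|\beta\|_2,$$
and so
$$\Lambda_n\ge\sigma\gamma\sqrt{\ln N}-\frac{B_n}{rX\|\beta\|_2}.$$

The last term tends to zero, because $\|\beta\|_2\ge N^\delta$ and $N^{2\delta}\le n\le N$. This gives $\liminf\Lambda_N/\sqrt{\ln N}\ge\sigma\gamma$ in the first setting, and $\limsup\Lambda_n/\sqrt{\ln n}\ge\sigma\gamma$ in the second. Finally let $c\downarrow0$, so that $\sigma\uparrow1$, and let $\gamma$ increase to $1/\sqrt2$ or to $2$ respectively. ∎
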